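# Coded sparse matrix-vector multiplication can beat the optimal partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The communication volume of parallel sparse matrix-vector multiplication is usually minimized by partitioning the nonzeros. We compare the optimal partitioning with all *linear algorithms*. In such an algorithm, processors may exchange linear combinations of vector entries, with coefficients precomputed from the matrix, but they obey the same bound on their number of multiply-adds. The sparsity pattern is fixed and the nonzero values are arbitrary.

We prove that on $p$ processors a linear algorithm saves at most a factor $10\sqrt p$, and at most a factor 2 if $p=2$. The exponent $1/2$ is best possible. For every fixed imbalance $\epsilon>0$, every $\delta>0$, every prime $\ell$ and all large $p$, we construct a pattern on which a linear algorithm saves a factor $p^{1/2-\delta}$. This holds over every field of characteristic $\ell$, and for integers modulo $\ell^w$ with $w\le(\log_2p)^2$. In exact real arithmetic we obtain a factor $p^c$, for a very small constant $c>0$, on padded high-dimensional stencil matrices.

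## 1. Introduction

Iterative solvers multiply the same sparse matrix $A$ by many vectors. To carry out this SpMV operation $y=Ax$ in parallel, one distributes the nonzeros over the processors. Each entry $x_j$ is sent to the processors with a nonzero in column $j$, and the partial sums of each row are collected afterwards. The number of words sent is the cut size of a hypergraph [1, 2], so the design of the algorithm becomes a partitioning problem.

Pelt and Bisseling [3] and Knigge and Bisseling [4] solve this problem exactly for two processors, to find out how much room for improvement the heuristics leave. For the best heuristic tested in [4], the answer is about 10%. But is the optimal partitioning itself the limit? It is optimal among algorithms that form the products $a_{ij}x_j$ and add them. For a matrix with unrelated nonzero values, it is not apparent that an algorithm could usefully do anything else.

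We show that it can, and we determine the worst-case exponent of the savings. Let $Z$ be the set of positions of the $N$ nonzeros of an $m\times n$ matrix without empty rows or columns. We call $Z$ a *pattern*, and its rows and columns *lines*. A partitioning splits $Z$ into $p$ possibly empty parts $Z_s$. A line that meets $\lambda$ parts costs $\lambda-1$ words. If $Z_s$ meets the rows $R_s$ and the columns $C_s$, the total volume is

$$\sum_{s=1}^p\big(|R_s|+|C_s|\big)-m-n. \tag{1}$$

Let $\mathrm{VOL}(Z,p,W)$ be the minimum volume subject to $|Z_s|\le W$. The usual balance constraint is

$$W=(1+\epsilon)\lceil N/p\rceil. \tag{2}$$

Let $\mathrm{ALG}_{\mathcal R}(Z,p,W)$ be the minimum number of words sent by a linear algorithm over a commutative ring $\mathcal R$, with at most $W$ multiply-adds per processor (Definition 2.1). We prove three results on the ratio $\mathrm{VOL}/\mathrm{ALG}_{\mathcal R}$.

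1. It is at most $10\sqrt p$ for every pattern, load bound and nonzero ring, and at most 2 for $p=2$ (Theorem 2.5). The optima computed in [4] therefore give lower bounds for all linear algorithms.
2. Under (2), with any fixed $\epsilon>0$ and large $p$, it can be as large as $p^{1/2-\delta}$ in positive characteristic and in machine integer arithmetic (Theorem 4.3).
3. Under the same conditions, it can be as large as $p^c$ over $\mathbb Q$, $\mathbb R$ and $\mathbb C$, for an absolute constant $c>0$ (Theorem 5.4).

The patterns in the last two results are specially constructed and have size polynomial in $p$. Each consists of a core, on which our algorithm performs extra arithmetic, and a diagonal block that absorbs this overhead into the allowed imbalance. The partitioning always gets the same processors and the same load bound as the algorithm. The results are asymptotic, and we make no claim about practical speed or floating-point stability.

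Earlier lower bounds for sparse products restrict the arithmetic. Ballard et al. [5] show that, for sparse matrix-matrix multiplication, finding a communication-optimal algorithm amounts to hypergraph partitioning. They explicitly leave aside algorithms that exploit subtraction. The SpMV bounds of Bender et al. [6] are proved in a semiring model, and the recent bounds of Dinh et al. [7] concern schedules of the usual loop iterations. Our first result uses derivatives and ranks instead, in the tradition of Abelson [8].

The closest work on coding is by Prakash et al. [9]. They reduce communication in graph computations by a factor $r$, using $r$-fold replication and a network on which a multicast costs as much as a single message. We charge for every word received. To our knowledge, no polynomial advantage over the optimal partitioning was previously known in this setting.

Several of our tools are borrowed. Multiplying polynomial encodings pointwise is the basis of packed secret sharing [10] and of polynomial codes [11]. Hasse derivatives were used to work modulo prime powers by Bhargava et al. [12]. The quadratic weights of Section 5 follow Strassen's degeneration technique [13], and expanders obtained from character sums are standard [14].

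Section 2 defines linear algorithms and limits their savings. Section 3 describes the common form of our two algorithms. Sections 4 and 5 give the constructions for integer and real arithmetic, and Section 6 lists open problems.

## 2. A limit on the savings

### 2.1 Preliminaries

We treat the nonzeros $a_{ij}$, $(i,j)\in Z$, as indeterminates, so that an algorithm must work for all values.

**Definition 2.1.** A *linear algorithm* over $\mathcal R$ has finitely many registers, each located at one of $p$ processors. Initially each $x_j$ occupies its own register, and all other registers hold zero. The algorithm is a sequence of instructions of two kinds:

- a *multiply-add* $u\leftarrow u+\theta v$, where $u\ne v$ are registers of the same processor and $\theta$ is a polynomial over $\mathcal R$ in the nonzeros;
- a *send* $u\leftarrow u+v$, where $u$ and $v$ are registers of different processors.

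At the end each $y_i=\sum_j a_{ij}x_j$ must occupy its own register, identically in $a$ and $x$. The *load* is the largest number of multiply-adds at one processor. The *volume* is the number of sends.

The coefficients $\theta$ are computed once for a given matrix, just as a partitioning is. The load also bounds the number of coefficients that a processor stores. In our constructions, every coefficient is constant or linear in the nonzeros.

The standard SpMV for a partitioning is a linear algorithm with load $\max_s|Z_s|$ and volume (1). Hence $\mathrm{ALG}_{\mathcal R}\le\mathrm{VOL}$.

### 2.2 From an algorithm to a partitioning

Fix an algorithm with integer load bound $W$ and volume $V$ over a nonzero ring. After reducing modulo a maximal ideal, we may assume that the ring is a field. Let $F$ be the field of rational functions in the nonzeros over this field. A processor *owns* column $j$ if it holds the input $x_j$, and row $i$ if it holds the output $y_i$.

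Our plan is to show that all but $2V$ lines can stay uncut with their owners, and then to distribute the remaining nonzeros as if they formed a dense matrix.

Write instruction $t$ as $u_t\leftarrow u_t+\theta_tv_t$, with $\theta_t=1$ for a send. Let $f_t\in F^n$ be the linear form in $x$ held by $v_t$ just before this instruction. Let $g_t\in F^m$ be the change in the output caused by adding 1 to $u_t$ just after it. We write $e_i$ for a unit vector.

**Proposition 2.2.** *For each $(i,j)\in Z$, the matrix $e_ie_j^T$ is an $F$-linear combination of the matrices $g_tf_t^T$, where $t$ ranges over the multiply-adds. In particular, $N\le pW$.*

*Proof.* Instruction $t$ acts on the registers by the matrix $I+\theta_te_{u_t}e_{v_t}^T$. Correctness says that $A$ is the submatrix of the product of these matrices indexed by the output and input registers. Differentiating with respect to $a_{ij}$ gives

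$$e_ie_j^T=\sum_t\frac{\partial\theta_t}{\partial a_{ij}}\,g_tf_t^T.$$

Sends contribute zero. The $N$ matrices $e_ie_j^T$ are independent, and there are at most $pW$ multiply-adds. ∎

Let $X_s\subseteq F^n$ be spanned by the unit vectors of the columns owned by $s$. Let $U_s$ be spanned by $X_s$ and the forms that $s$ receives. Every form held by $s$ lies in $U_s$, and

$$\sum_s\dim(U_s/X_s)\le V. \tag{3}$$

**Lemma 2.3.** *There is a decomposition $F^n=M\oplus Q_1\oplus\dots\oplus Q_p$ with $\dim M\le V$ and $U_s\subseteq M\oplus Q_s$, where each $Q_s$ is spanned by unit vectors of columns owned by $s$.*

*Proof.* Let $\pi_s$ be the coordinate projection onto $X_s$. Let $M_s$ be spanned by the vectors $\pi_sf$ for all forms $f$ sent by $s$, and put $M=\bigoplus_sM_s$. Then $\dim M\le V$.

We claim that every form sent lies in $M$. By induction on time, a form $f$ sent by $s$ lies in $X_s+M$. Hence $f-\pi_sf\in M$, and $\pi_sf\in M_s$ by definition. This proves the claim, so $U_s\subseteq X_s+M$. Finally, extend a basis of $M_s$ to a basis of $X_s$ by unit vectors, and let $Q_s$ be their span. ∎

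Call column $j$ *private to $s$* if $e_j$ is one of the unit vectors chosen for $Q_s$. The other columns are *shared*, and there are at most $V$ of them.

Reversing the order of the instructions and exchanging $u_t$ with $v_t$ gives an algorithm for $A^T$, in which $g_t$ takes the role of $f_t$. We therefore obtain subspaces $X'_s,U'_s,M',Q'_s$ of $F^m$ with the same properties, and we define private and shared rows accordingly. For a multiply-add $t$ at processor $s$ we have $g_t\in U'_s$ and $f_t\in U_s$.

**Proposition 2.4.** *Let $Z_s$ consist of the nonzeros that have a line private to $s$. These sets are disjoint, and $|Z_s|\le W$. Moreover, there are at most $2V$ pairs consisting of a line and a processor $s$ such that the line meets $Z_s$ but is not owned by $s$.*

*Proof.* Let $(i,j)\in Z$ with $j$ private to $s$. In the combination of Proposition 2.2, project the second factor onto $Q_s$. This fixes $e_ie_j^T$ and removes all terms of other processors. It follows that

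$$e_i\in U'_s\subseteq M'\oplus Q'_s.$$

So row $i$ is not private to another processor. Symmetrically, if $i$ is private to $s$, then $e_j\in U_s$. This proves disjointness.

It also shows that every column meeting $Z_s$ has its unit vector in $U_s$. The unit vectors of columns not owned by $s$ are independent modulo $X_s$. By (3), columns account for at most $V$ pairs, and the same holds for rows.

To bound $|Z_s|$, decompose $F^m\otimes F^n$ using Lemma 2.3 on both factors, and project onto

$$(Q'_s\otimes M)\oplus(Q'_s\otimes Q_s)\oplus(M'\otimes Q_s).$$

This fixes $e_ie_j^T$ for all $(i,j)\in Z_s$, and annihilates $g_tf_t^T$ for every multiply-add at another processor. Thus $|Z_s|$ independent matrices lie in the span of at most $W$ matrices. ∎

**Theorem 2.5.** *For every nonzero commutative ring $\mathcal R$ and all $Z,p,W$,*

$$\mathrm{VOL}(Z,p,W)\le10\sqrt p\cdot\mathrm{ALG}_{\mathcal R}(Z,p,W).$$

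*For $p=2$, the factor $10\sqrt p$ can be replaced by 2.*

*Proof.* Give $Z_s$ to processor $s$, so that no private line is cut. The remaining nonzeros lie in at most $V$ shared rows and $V$ shared columns. Since $N\le pW$, we can choose quotas of at most $W-|Z_s|$ whose sum is the number of remaining nonzeros. For $p=2$, any assignment meeting the quotas has volume at most $2V$.

For general $p$ we use a jagged partitioning [15]. Put $r=\lceil\sqrt p\rceil$ and form at most $r$ teams of at most $r$ processors. Sort the remaining nonzeros by row, and cut the list into one run per team according to the quotas. Sort each run by column, and cut it into one piece per team member.

There are at most $V+r$ incidences between rows and runs, and hence at most $r(V+r)$ between rows and pieces. Within each run there are at most $V+r$ incidences between columns and pieces. The total is at most $2r(V+r)$. It is also at most $2V^2$, since at most $V^2$ nonzeros remain. Using the first bound if $V\ge r$ and the second otherwise, we get at most $4rV$ incidences.

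The cost of a line is at most the number of processors other than its owner that it meets. With Proposition 2.4, the volume is at most $(4r+2)V\le10\sqrt p\,V$. ∎

## 3. Coded algorithms

### 3.1 Splittings

Our algorithms have the same two communication phases as the standard SpMV, but they send encoded vector entries. It is convenient to describe them through the form $\eta^TAx$, where $\eta$ is a vector of indeterminates.

**Definition 3.1.** Divide the rows of an $n\times n$ pattern into $G$ groups of equal size, and do the same for the columns. Let $\Gamma$ be the set of pairs $(I,J)$ of a row group and a column group such that $I\times J$ contains a nonzero. A *splitting of length $P$* consists of linear forms $Y_{s,I}$ in $(\eta_i)_{i\in I}$ and $X_{s,J}$ in $(x_j)_{j\in J}$, for $1\le s\le P$, with constant coefficients. We require that for every nonzero $(i,j)\in I\times J$,

$$\eta_ix_j=\sum_{s=1}^Pc_{s,ij}\,Y_{s,I}\,X_{s,J} \tag{4}$$

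for some constants $c_{s,ij}\in\mathcal R$.

**Lemma 3.2.** *Suppose there is a splitting of length $P\le G$, and let $E\ge\max(|\Gamma|,n)$. Then there is a linear algorithm on $P$ processors with load at most $5E$ and volume at most $2PG$.*

*Proof.* Precompute $\theta_{s,I,J}=\sum c_{s,ij}a_{ij}$, summing over the nonzeros in $I\times J$. By (4),

$$\eta^TAx=\sum_s\sum_IY_{s,I}\,\sigma_{s,I},\qquad\text{where }\ \sigma_{s,I}=\sum_{J:(I,J)\in\Gamma}\theta_{s,I,J}X_{s,J}.$$

Give each processor at most $\lceil G/P\rceil\le2G/P$ row groups and at most as many column groups. The algorithm has three steps.

1. The owner of $J$ computes $X_{s,J}$ for every $s$ and sends it to processor $s$.
2. Processor $s$ computes $\sigma_{s,I}$ for every $I$ and sends it to the owner of $I$.
3. The owner of $I$ computes each $y_i$, $i\in I$, as the coefficient of $\eta_i$ in $\sum_sY_{s,I}\sigma_{s,I}$.

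Steps 1 and 3 each take at most $(2G/P)\cdot P\cdot(n/G)=2n$ multiply-adds per processor, and step 2 takes $|\Gamma|$. Each of the two communication phases sends at most $PG$ words. ∎

### 3.2 Restoring the load balance

The load in Lemma 3.2 may exceed (2). We correct this by adding nonzeros that require no communication.

**Lemma 3.3.** *Fix $\epsilon>0$ and put $C_\epsilon=(1+\epsilon)(2+1/\epsilon)$. Suppose $Z$ has an algorithm over a nonzero ring, on at most $p$ processors, with integer load bound $W\ge1$ and volume $V$. Obtain $Z'$ by appending a diagonal block with $p\lceil W/\epsilon\rceil$ nonzeros, and let $W'=(1+\epsilon)\lceil|Z'|/p\rceil$. Then*

$$\mathrm{ALG}_{\mathcal R}(Z',p,W')\le V,\qquad\mathrm{VOL}(Z',p,W')\ge\mathrm{VOL}(Z,p,C_\epsilon W).$$

*Proof.* Put $L=\lceil W/\epsilon\rceil$ and give each processor $L$ of the new nonzeros. The load is at most $W+L\le(1+\epsilon)L\le W'$, and the volume is unchanged.

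Proposition 2.2 gives $|Z|\le pW$, so $W'\le(1+\epsilon)(W+L)\le C_\epsilon W$. A partitioning of $Z'$ restricts to a partitioning of $Z$ with the same volume. ∎

## 4. Integer and finite-field arithmetic

Let us first sketch the idea. We place the nonzeros along translates of a curve in a $d$-dimensional space over a finite field. The resulting graph is an expander, so every partitioning is expensive. Polynomial interpolation, on the other hand, is affected only by the dimension and degree of the curve. It lets us replace the whole curve by a few of its points.

### 4.1 A pattern without good partitionings

Fix a prime $\ell$ and an integer $d\ge3$, and let $q=\ell^f$. Let $m_1<\dots<m_d$ be the first $d$ positive integers not divisible by $\ell$. Then $m_1=1$ and $m_\nu\le2\nu-1$, so $\sum_\nu m_\nu\le d^2$. Put

$$\gamma(t)=(t^{m_1},\dots,t^{m_d}).$$

The pattern $Z_q$ has its rows and columns indexed by $\mathbb F_q^d$. Position $(i,j)$ is a nonzero if $i=j+\gamma(t)$ for some $t\in\mathbb F_q$. Thus $n=q^d$ and $N=nq$.

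We use Weil's bound [16, Theorem 5.38]. If $\psi$ is a nontrivial additive character of $\mathbb F_q$, and $\varphi\in\mathbb F_q[t]$ has degree $e\ge1$ coprime to $q$, then $|\sum_t\psi(\varphi(t))|\le(e-1)\sqrt q$.

**Proposition 4.1.** *For all $p$ and $W$,*

$$\mathrm{VOL}(Z_q,p,W)\ge n\left(\min\left\{\sqrt{\frac{2N}{W}},\ \frac{\sqrt q}{2d}\right\}-2\right).$$

*Proof.* The characters of $\mathbb F_q^d$ form an orthogonal eigenbasis for the 0/1 matrix of $Z_q$. The eigenvalues are $\sum_t\psi(b\cdot\gamma(t))$ for $b\in\mathbb F_q^d$. The constant vector has eigenvalue $q$. By Weil's bound, the others have modulus at most $2d\sqrt q$. Consequently, a submatrix $R\times C$ has at most

$$q|R||C|/n+2d\sqrt{q|R||C|}$$

nonzeros.

Consider a part with $N_s\le W$ nonzeros, and put $L_s=(|R_s|+|C_s|)/2$. Then $N_s\le qL_s^2/n+2d\sqrt q\,L_s$, and one of the two terms is at least $N_s/2$. Therefore

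$$2L_s\ge N_s\min\left\{\sqrt{\frac{2n}{qW}},\ \frac1{2d\sqrt q}\right\}.$$

Sum over the parts and apply (1). ∎

### 4.2 A short splitting

For $w\ge1$, let $\mathcal S=(\mathbb Z/\ell^w)[\xi]/(\phi(\xi))$, where $\phi$ is monic of degree $f$ and irreducible modulo $\ell$. Then $\mathcal S/\ell\mathcal S=\mathbb F_q$. Choose a lift $\tilde t\in\mathcal S$ of each $t\in\mathbb F_q$, and lift vectors coordinatewise.

Since $\ell$ is nilpotent in $\mathcal S$, the difference of two distinct lifts is a unit. Lagrange interpolation is thus valid on any set of lifts, and on products of such sets. The reader interested only in fields may take $w=1$, so that $\mathcal S=\mathbb F_q$.

**Proposition 4.2.** *Let $D$ be a power of $\ell$ with $d^2D\le q$. Over $\mathcal S$, the pattern $Z_q$ has a splitting with $G=n/D^d$ groups, $|\Gamma|\le Gq$, and length at most $2^dd^2w^dD^{d+1}$.*

*Proof.* Let $B\subseteq\mathbb F_q$ be an additive subgroup of order $D$. The groups are the cosets of $B^d$. Translation by $\gamma(t)$ maps a coset to a coset, so $|\Gamma|\le Gq$.

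For a column group $J$, let $X_J$ be the polynomial in $d$ variables, of degree less than $D$ in each, with $X_J(\tilde\jmath)=x_j$ for all $j\in J$. Define $Y_I$ in the same way by $Y_I(\tilde\imath)=\eta_i$. Their coefficients are linear forms in the entries of the respective group.

For a multi-index $\mu$, define the Hasse derivative $X_J^{(\mu)}$ by

$$X_J(z+\zeta)=\sum_\mu\zeta^\mu X_J^{(\mu)}(z).$$

It also has degree less than $D$ in each variable.

Take a nonzero $(i,j)\in I\times J$ with $i=j+\gamma(t)$, and put $u=\tilde\imath-\gamma(\tilde t)$. Then $\tilde\jmath=u+\ell v$ for some $v\in\mathcal S^d$. Because $\ell^w=0$,

$$\eta_ix_j=\sum_{|\mu|<w}(\ell v)^\mu\;Y_I\big(u+\gamma(\tilde t)\big)\,X_J^{(\mu)}(u). \tag{5}$$

There are at most $w^d$ terms.

Now consider $Y_I(z+\gamma(\tau))\,X_J^{(\mu)}(z)$ as a polynomial in $z$ and $\tau$. It has degree less than $2D$ in each $z_\nu$, and less than $d^2D$ in $\tau$. Fix sets $\Omega$ and $T$ of $2D$ and $d^2D$ lifts, respectively. Let $\Lambda_{z,\tau}$ be the Lagrange basis for the grid $\Omega^d\times T$. Interpolating at $(u,\tilde t)$ turns (5) into

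$$\eta_ix_j=\sum_{|\mu|<w}\ \sum_{(z,\tau)\in\Omega^d\times T}(\ell v)^\mu\Lambda_{z,\tau}(u,\tilde t)\cdot Y_I\big(z+\gamma(\tau)\big)\cdot X_J^{(\mu)}(z).$$

For each index $s=(\mu,z,\tau)$, the last two factors depend only on $I$ and on $J$, respectively. This is (4), with at most $w^d(2D)^dd^2D$ indices. ∎

### 4.3 The savings

**Theorem 4.3.** *Fix a prime $\ell$ and $\epsilon,\delta>0$. For every sufficiently large $p$ there is a pattern $Z$, of size polynomial in $p$, with the following property. Let $W=(1+\epsilon)\lceil|Z|/p\rceil$ and $w=\lceil(\log_2p)^2\rceil$. For every nonzero commutative ring $\mathcal R$ in which $\ell^w=0$,*

$$\mathrm{VOL}(Z,p,W)\ \ge\ p^{1/2-\delta}\cdot\mathrm{ALG}_{\mathcal R}(Z,p,W)\ >\ 0.$$

*Proof.* Choose $d\ge3$ with $3/(2d+2)<\delta$. Below, $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log p$ and constants depending on $\ell,d,\epsilon$.

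Let $q=\ell^f$ be the smallest power of $\ell$ that is at least $p$. Let $D$ be the largest power of $\ell$ with $2^dd^2w^dD^{d+1}\le p$. Then

$$D=\tilde\Theta\big(p^{1/(d+1)}\big),\qquad d^2D\le q,\qquad D^d\le q.$$

Proposition 4.2 gives a splitting of $Z_q$ with $P\le p\le G$ and $Gq\ge n$. By Lemma 3.2 with $E=Gq$, there is an algorithm over $\mathcal S$ with load at most $5N/D^d$ and volume at most $2pn/D^d$.

The ring $\mathcal S$ is free over $\mathbb Z/\ell^w$ with basis $1,\xi,\dots,\xi^{f-1}$. Replace each register by $f$ registers, with inputs and outputs in the first coordinate. A multiply-add becomes $f^2$ multiply-adds, and a send becomes $f$ sends. We obtain an algorithm over $\mathbb Z/\ell^w$, and hence over $\mathcal R$, with load at most $W_0=5f^2N/D^d$ and volume at most

$$2fpn/D^d=\tilde O(nD).$$

On the other hand, Proposition 4.1 and $q\ge D^d$ give

$$\mathrm{VOL}(Z_q,p,C_\epsilon W_0)=\tilde\Omega\big(nD^{d/2}\big).$$

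Let $Z$ be the padded pattern of Lemma 3.3. It has $O(pW_0)=p^{O(d)}$ nonzeros. Its optimal partitioning has positive volume, so $\mathrm{ALG}_{\mathcal R}>0$ by Theorem 2.5. The ratio of the two volumes is

$$\tilde\Omega\big(D^{d/2-1}\big)=\tilde\Omega\big(p^{1/2-3/(2d+2)}\big),$$

which exceeds $p^{1/2-\delta}$ for large $p$. ∎

The theorem covers every field of characteristic $\ell$. For $\ell=2$ it covers machine arithmetic modulo $2^{64}$. It also covers exact products of integer or fixed-point data with $O(\log|Z|)$ bits per entry, since these can be computed modulo $2^{w'}$ with $w'=O(\log|Z|)\le w$.

On the core $Z_q$ alone, the trade is easy to state. With an arithmetic overhead of $\tilde O(p^{1/(d+1)})$, the algorithm sends $\tilde O(p^{1/(d+1)})$ words per row. Every partitioning with the same load bound sends nearly $\sqrt p$ words per row, as for a dense matrix.

## 5. Real arithmetic

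The preceding construction needs positive characteristic. We now show that partitioning is not optimal over the reals either, using box stencils with variable coefficients.

Fix an integer $b\ge7$ such that $800\,b^4e^{-b/400}<e^{-6}$, and put $k=b^2$ and $h=20k$. These are constants, and the dimension $d$ will grow. The pattern $B_d$ has its rows and columns indexed by $\{0,\dots,kh-1\}^d$. Position $(i,j)$ is a nonzero if $\|i-j\|_\infty<h$. Thus $n=(kh)^d$ and $N=N_1^d$, where $N_1=kh(2h-1)-h(h-1)$ satisfies

$$2kh^2(1-1/k)\le N_1\le2kh^2. \tag{6}$$

### 5.1 A splitting for stencils

**Proposition 5.1.** *For large $d$, the pattern $B_d$ has an algorithm over $\mathbb Q$ on $P_d=2d(kh)^2(2k)^d$ processors, with load at most $5h^{2d}$ and volume $O\big(d\,(2kh)^d\big)$.*

*Proof.* The groups are the residue classes modulo $h$, so $G=h^d$. With $z=(z_1,\dots,z_d)$ and one further variable $\zeta$, put

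$$X_J=\sum_{j\in J}x_j\,z^{\lfloor j/h\rfloor}\zeta^{\|j\|_2^2},\qquad Y_I=\sum_{i\in I}\eta_i\,z^{\lfloor i/h\rfloor}\zeta^{\|i\|_2^2}.$$

Let $(i,j)\in I\times J$ be a nonzero. Any other term of $Y_IX_J$ with the same power of $z$ comes from a pair $(i+h\mu,\,j-h\mu)$ with $0\ne\mu\in\mathbb Z^d$. Its degree in $\zeta$ is larger by

$$2h\sum_\nu\mu_\nu\,(i_\nu-j_\nu+h\mu_\nu)>0,$$

because $|i_\nu-j_\nu|<h$. Hence $\eta_ix_j$ is a coefficient of $Y_IX_J$.

This product has degree less than $2k$ in each $z_\nu$, and less than $2d(kh)^2$ in $\zeta$. Each of its coefficients is therefore a fixed linear combination of its values on a rational grid of $P_d$ points. This gives a splitting of length $P_d$. For large $d$ we have $P_d\le G$, so Lemma 3.2 applies with $E=h^{2d}$. ∎

### 5.2 A lower bound for stencil partitionings

To compete with this algorithm, a partitioning would need parts that resemble dense $h^d\times h^d$ blocks. Such blocks exist in $B_d$, but they contain too few nonzeros near the boundary of the stencil. We make this precise by counting small complete submatrices.

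Call a nonzero $(i,j)$ of $B_1$ *extreme* if $i-j\ge h-k$. There are at least $k(kh-h)$ extreme nonzeros. By (6), they form a fraction at least $(k-1)/(40k)>1/41$.

Call a nonzero of $B_d$ *typical* if at least $d/41$ of its coordinate pairs are extreme. The coordinate pairs of a uniformly random nonzero are independent. So for large $d$, at least $N/2$ nonzeros are typical.

A *block* is a sequence of $b$ rows and $b$ columns, with repetitions allowed, such that all $b^2$ positions are nonzeros. It is typical if all these nonzeros are typical.

**Lemma 5.2.** *The number of typical blocks of $B_d$ is at most $\big(2kh^{2b+2}e^{-b/400}\big)^d$.*

*Proof.* Put $\beta=5/4$. Give a block of $B_1$ with $r$ extreme positions the weight $\beta^{r/b}$, and let $\Phi$ be the total weight. A block of $B_d$ is a sequence of $d$ blocks of $B_1$. If it is typical, the product of their weights is at least $\beta^{bd/41}$. Hence there are at most $(\Phi\beta^{-b/41})^d$ typical blocks.

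To bound $\Phi$, fix the smallest row $i_-$ and the largest row $i_+$ of a block. There are at most $2kh^2$ choices. The rows lie in an interval of $u=i_+-i_-+1$ integers. The columns lie in the interval $[i_+-h+1,\ i_-+h-1]$ of $2h-u$ integers.

An extreme position must use one of the top $k$ elements of the first interval and one of the bottom $k$ elements of the second. If the block has $\sigma$ such rows and $\rho$ such columns, its weight is at most $\beta^{\sigma\rho/b}$. The contribution of our choice of $i_-,i_+$ is thus at most

$$\big(u(2h-u)\big)^b\ \mathbb E\,\beta^{\sigma\rho/b}, \tag{7}$$

where all rows and columns are drawn independently and uniformly from the two intervals.

If one interval has at most $h/2$ elements, then (7) is at most $(3h^2\beta/4)^b\le h^{2b}$.

Otherwise, $\sigma$ and $\rho$ are independent binomial variables with $b$ trials and success probability at most $1/10$. Since $\beta^x\le1+x/4$ on $[0,1]$,

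$$\mathbb E\,\beta^{\sigma\rho/b}\le\mathbb E\Big(1+\frac{\rho}{40b}\Big)^b\le\mathbb E\,e^{\rho/40}\le\exp\Big(\frac{b\,(e^{1/40}-1)}{10}\Big)\le e^{b/390}.$$

As $u(2h-u)\le h^2$, both cases give $\Phi\le2kh^{2b+2}e^{b/390}$. The lemma follows from $(\ln\beta)/41-1/390>1/400$. ∎

**Proposition 5.3.** *For every constant $C$, all sufficiently large $d$ and all $p$,*

$$\mathrm{VOL}(B_d,p,Ch^{2d})\ge\tfrac14\,e^{d/k}(2kh)^d.$$

*Proof.* Let part $s$ contain $N_s$ typical nonzeros. We ignore parts with $N_s=0$. Put $L_s=(|R_s|+|C_s|)/2$ and $\Delta_s=N_s/L_s$.

Apply Jensen's inequality first to the numbers of common neighbours of $b$ columns, and then to the row degrees, using only the typical nonzeros of the part. This shows that the number of typical blocks contained in the part is at least

$$\frac{N_s^{b^2}}{(|R_s||C_s|)^{b^2-b}}\ \ge\ N_s\,\Delta_s^{2b(b-1)}N_s^{-(b-1)^2}\ \ge\ N_s\,\Delta_s^{2b(b-1)}\big(Ch^{2d}\big)^{-(b-1)^2}.$$

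Different parts contain different blocks.

Call the part *dense* if $\Delta_s\ge(e^{-3/k}h)^d$. Suppose the dense parts together contain at least $N/4$ typical nonzeros. Using $N_1\ge kh^2$ and $b(b-1)\le k$, we find at least

$$\tfrac14\,C^{-(b-1)^2}\big(N_1e^{-6}h^{2b-2}\big)^d\ \ge\ \tfrac14\,C^{-(b-1)^2}\big(kh^{2b}e^{-6}\big)^d$$

typical blocks. Our choice of $b$ says that $2h^2e^{-b/400}<e^{-6}$, so this contradicts Lemma 5.2 for large $d$.

The other parts therefore contain at least $N/4$ typical nonzeros. By (6) and $1-1/k\ge e^{-2/k}$,

$$\sum_s2L_s\ \ge\ \frac{N}{2(e^{-3/k}h)^d}\ \ge\ \tfrac12\,e^{d/k}(2kh)^d.$$

For large $d$, subtracting $2n=2(kh)^d$ as in (1) removes at most half of this. ∎

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. For every $\epsilon>0$ and all sufficiently large $p$, there is a pattern $Z$ of size polynomial in $p$ such that, with $W=(1+\epsilon)\lceil|Z|/p\rceil$,*

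$$\mathrm{VOL}(Z,p,W)\ \ge\ p^c\cdot\mathrm{ALG}_{\mathcal R}(Z,p,W)\ >\ 0$$

*for every field $\mathcal R$ of characteristic zero.*

*Proof.* Take the largest $d$ with $P_d\le p$. For large $p$ we have $(2k)^d\le p\le(3k)^d$. Apply Lemma 3.3 to the algorithm of Proposition 5.1. The padded pattern has $O(ph^{2d})=p^{O(1)}$ nonzeros.

By Proposition 5.3 with $C=5C_\epsilon$, the ratio of the two volumes is $\Omega(e^{d/k}/d)$. For large $p$ this is at least $p^c$, where $c=1/(2k\ln(3k))$. Positivity follows from Theorem 2.5. ∎

We have not optimized $c$. The value given by this proof is below $10^{-10}$.

## 6. Conclusions and future work

For two processors, the optimal partitioning determines the communication of linear SpMV algorithms to within a factor 2, which supports its use as a benchmark. For many processors, it can overestimate the necessary communication polynomially over every field, even when the nonzero values are unrelated. In finite fields and in machine integer arithmetic, the worst-case factor is $p^{1/2-o(1)}$ for every fixed $\epsilon>0$.

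Over the reals, we have only shown that the worst-case exponent lies between $c$ and $1/2$. Determining it is the main open problem. We also do not know whether coding helps for random patterns or for matrices from applications. Finally, our constructions use $\epsilon>0$, and the case of perfect balance remains open.
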